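# The Price of Anonymous Clients in Distributed Stochastic Minimax Optimization with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Upadhyay, Moon and Hashemi (2026a) minimize the worst loss among $n$ clients, subject to a worst-client constraint, with $\tilde O(\epsilon^{-4})$ oracle calls per client. Their method keeps no per-client state and never needs to recognize a client. We determine how far such *anonymous* methods can be improved when batch sizes are capped in each round. With a constant gradient batch, $\epsilon^{-4}$ is optimal, already for two clients with affine losses and unlimited server memory. With both batch sizes free and boundedly many local steps, the optimal complexity for each fixed $n\ge2$ is $\tilde\Theta(\epsilon^{-4+2/n})$. With both batch sizes constant, and under the heterogeneity assumption of Luo et al., the error tends to zero if and only if a round contains at least $n$ function-value samples. The complexity is then $\tilde\Theta(\epsilon^{-2n})$. Labelled clients need only $\tilde O(\epsilon^{-2})$ calls. Our upper bounds replace softmax weights by weights derived from the polynomial whose roots are the client losses.

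## 1 Introduction

Worst-client federated learning asks for a solution of
$$\min_{w\in\Theta}\ F(w):=\max_{i\le n}f_i(w)\qquad\text{s.t.}\qquad G(w):=\max_{i\le n}g_i(w)\le0,\tag{$\dagger$}$$
where client $i$ has noisy access to convex functions $f_i$ and $g_i$. Primal-dual methods attach a multiplier to every client. This is difficult in cross-device systems, whose clients are stateless and cannot be addressed by name (Kairouz et al., 2021).

The softmax-weighted switching method of Luo et al. (2026a) avoids multipliers by recomputing all client weights from fresh samples. Under full participation, $K$ rounds with $B_\zeta$ value samples per client give error of order
$$\frac{DL}{\sqrt K}+\sigma_\zeta\sqrt{\frac{\ln(Kn)}{B_\zeta}}.\tag{1}$$
Here $D$ is the diameter, $L$ is the Lipschitz constant, $\sigma_\zeta$ is the value noise, and the gradient noise is $O(L)$. Both $K$ and $B_\zeta$ must therefore be about $\epsilon^{-2}$.

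**Is the batch size necessary?** The second term of (1) does not decrease with $K$. For a single or client-averaged constraint, later work removes this defect by reusing information across rounds, and reaches $\tilde O(\epsilon^{-3})$ (Luo et al., 2026b; Upadhyay et al., 2026). One might expect the same for $(\dagger)$. The lower bounds that we know for convex problems of this kind are only of order $\epsilon^{-2}$ (Soma et al., 2022; Abronin et al., 2026).

**What anonymity hides.** A server that cannot link reports across rounds can only average symmetric functions of them. The mean of $n$ numbers is a symmetric polynomial of degree one. Their maximum is not determined by the symmetric polynomials of degree less than $n$. We show that this degree governs the complexity of $(\dagger)$, for all nonsmooth convex losses and in every dimension. Appendix E discusses related work.

### 1.1 Contributions

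- **Optimality of $\epsilon^{-4}$.** For $n\ge2$, the product of the number of rounds, the value batch and the gradient batch is $\Omega(\epsilon^{-4})$ (Theorem 4.5). For $n\ge K^2$, the second term of (1) is optimal including its logarithm (Theorem 4.4).
- **The exact room for improvement.** If the gradient batch may grow, the optimal exponent is $4-2/n$ (Corollary 4.7). A new algorithm attains it without Slater's condition or smoothness.
- **A sharp threshold for error floors.** With $m$ clients per round and fixed batches, the error can vanish exactly when $mB_\zeta\ge n$. The optimal rate is then $K^{-1/(2n)}$, up to logarithms (Theorems 4.4 and 4.6).

## 2 Problem Setup

**Problem Formulation.** We consider $(\dagger)$ with $n\ge2$ on a known compact convex set $\Theta\subset\mathbb R^d$. The problem is assumed feasible, with optimal value $F^*$. A *value call* to client $i$ at $w\in\Theta$ returns fresh noisy copies of $f_i(w)$ and $g_i(w)$. A *gradient call* does the same for fixed subgradients $\nabla f_i(w)$ and $\nabla g_i(w)$.

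> **Definition 2.1 (Anonymous method).** In each of $K\ge1$ rounds, slots $1,\dots,m$ are filled by a uniformly random ordered sample of $m\le n$ distinct clients. These seatings are independent and hidden. The method makes at most $B_\zeta\ge1$ value calls and $B_\nabla\ge1$ gradient calls to each slot. It may be randomized and adaptive, and its memory and computation are unrestricted. Its *depth* is the largest number of sequential stages of calls in one round.

The method of Luo et al. with $E$ local steps and gradient batch $B_g$ is anonymous, with $B_\nabla=B_gE$ and depth $E+1$. As in their analysis, its iterates are taken to lie in $\Theta$.

A method is *$\epsilon$-accurate* if, on every admissible instance in every dimension, it returns with probability at least $3/4$ a point $\hat w\in\Theta$ with $F(\hat w)\le F^*+\epsilon$ and $G(\hat w)\le\epsilon$. Its *cost* is $K(B_\zeta+B_\nabla)$.

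**Notations.** With $\sigma_g$ the gradient noise of Assumption 4.2, put
$$s:=\frac{\sigma_\zeta}{\sqrt{B_\zeta}},\qquad \nu:=\frac{D\sigma_g}{\sqrt{B_\nabla}}.$$
The symbol $\gtrsim$ hides an absolute constant, and $O_n$ hides a constant depending on $n$. The symbol $\tilde O_n$ also hides a power, depending on $n$, of the logarithm of its argument.

## 3 Algorithm

Rescale so that $D=1$, and put $\epsilon_0=\epsilon/(30n)$. Appendix D fixes the remaining parameters $\theta,\theta',T$ and the numbers of repetitions.

**Queries and Readings.** For a level $\ell$, let $h$ be one of the families $(f_i-\ell)_i$ or $(g_i)_i$. A *query* $\psi$ is $h(w)$ or $\nabla h(w)$, and $\psi_i$ is its true value for client $i$. A *reading* of $\psi$ is the mean of a sub-batch of calls to one slot. With high probability, every reading has error at most $\theta_\psi$, where $\theta_\psi=\theta$ for values and $\theta_\psi=\theta'$ for gradients.

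**Classes.** Very different clients can be recognized from their answers. We store a decision tree of at most $n-1$ threshold tests, each applied to a linear function of a query. Its leaves partition the clients into *classes*. Initially there is one class. In every round, all stored tests are read at slot 1.

A *survey* of $\psi$ on a class $C$ reads $\psi$ at slot 1 for $T$ rounds and keeps the readings classified in $C$.

- If two of them are more than $7n\theta_\psi$ apart, project all of them onto the line through these two. Split $C$ at the midpoint of the widest gap, and restart the algorithm with the enlarged tree.
- Otherwise, return the first kept reading as a *centre* for $\psi$ on $C$.

**Polynomial Weights.** The members of a class cannot be told apart, but we can still put most of the weight on the worst of them.

> **Function 1:** $\mathrm{Cut}(C,h,a)$, for a class of size $k$ and a point $a\in\Theta$.
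>
> 1. Survey $h(a)$ on $C$ to obtain a centre $c$. Put $I=[c-8n\theta,\ c+8n\theta+2\epsilon_0]$.
> 2. Estimate the coefficients of $\chi(u)=\prod_{i\in C}(u-h_i(a))$ in powers of $u-c$. Call the resulting polynomial $\hat\chi$.
> 3. Set $t=\epsilon_0+\max\{u\in I:\hat\chi(u)\le\epsilon_0^k/2\}$ and $Z=\hat\chi'(t)$.
> 4. Return $t$ and the *mixture* $w\mapsto\sum_{i\in C}\mu_ih_i(w)$, where
> $$\lambda_i=\prod_{j\in C\setminus\{i\}}(t-h_j(a)),\qquad \mu_i=\frac1k+\frac1Z\Big(\lambda_i-\frac1k\sum_{j\in C}\lambda_j\Big).\tag{2}$$

The server never learns $\mu$. It stores only $(C,h,a,t,Z)$. The values and subgradients of the mixture are symmetric polynomials of degree at most $k$ in the clients' data, so they have unbiased anonymous estimators.

**Main Loop.** Let $H_\ell=\max\{F-\ell,G\}$ and $J=\lfloor2+\log_2(1+2L/\epsilon_0)\rfloor^{2n}$.

> **Function 2:** $\mathrm{Solve}(\ell)$.
>
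> 1. Start from any $a_1\in\Theta$ and an empty list of mixtures.
> 2. For $j=1,\dots,J+1$:
>    - Run $\mathrm{Cut}(C,h,a_j)$ for every class $C$ and both families $h$. Store the mixtures, and let $\hat H_j$ be the largest returned $t$.
>    - Let $a_{j+1}$ be an $\epsilon_0$-minimizer of the maximum of the stored mixtures (Lemma A.4).
> 3. Return the pair $(a_j,\hat H_j)$ with the smallest $\hat H_j$.

> **Algorithm 1.**
>
> 1. Run Cut with $h=f$ on every class at one point. Let $\hat F$ be the largest $t$, and set $\ell_\pm=\hat F\pm2L$.
> 2. Let $\hat w$ be the point returned by $\mathrm{Solve}(\ell_+)$.
> 3. While $\ell_+-\ell_->\epsilon/2$, compute $(a,\hat H)=\mathrm{Solve}(\ell)$ at the midpoint $\ell$. If $\hat H\le\epsilon/2$, set $\ell_+=\ell$ and $\hat w=a$. Otherwise set $\ell_-=\ell$.
> 4. Output $\hat w$.

If a step is undefined or a budget is exceeded, the algorithm outputs an arbitrary point.

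## 4 Theoretical Analysis

We use the assumptions of Luo et al. (2026a). The first two are in force throughout.

> **Assumption 4.1 (Geometry).** The set $\Theta$ has diameter at most $D$. Every $f_i$ and $g_i$ is convex and $L$-Lipschitz, and the selected subgradients have norm at most $L$.

> **Assumption 4.2 (Noise).** All calls are unbiased. Each value error $X$ satisfies $\mathbb E e^{X^2/\sigma_\zeta^2}\le2$, and each gradient error satisfies $\mathbb E e^{\|X\|^2/\sigma_g^2}\le2$, where $\sigma_\zeta,\sigma_g>0$.

> **Assumption 4.3 (Stochastic superiority, used only where stated).** For every $w$ and a uniformly random $i$, the gaps $F(w)-f_i(w)$ and $G(w)-g_i(w)$ are stochastically dominated by $\mathrm{Unif}[0,\sigma]$.

**Lower bounds from the value batch.** We state the lower bounds for $\sigma_\zeta\le DL$. For larger $\sigma_\zeta$, they apply with $DL$ in its place.

> **Main Theorem 4.4.** Let $\sigma_\zeta\le DL$. Every $\epsilon$-accurate anonymous method, of any depth, satisfies the following.
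>
> (a) For every integer $2\le k\le n$, $\quad\epsilon\ge\dfrac{s}{4k^2}K^{-1/(2k)}$.
>
> (b) If $mB_\zeta<n$, then for every $K$, $\quad\epsilon\ge\dfrac{4\sigma_\zeta}{5(mB_\zeta+1)^2}$.
>
> (c) $\quad\epsilon\ge\frac14\min\Big\{DL,\ s\sqrt{\ln\big(1+\tfrac{n}{4K}\big)}\Big\}$.
>
> These bounds hold even in dimension one, with exact gradients, and when each sample may be evaluated at many points.

**Remark.** If $n\ge\ln K>1$, part (a) with $k=\lceil\ln K\rceil$ gives $\epsilon\gtrsim s/\ln^2K$. If $n\ge K^2$, part (c) gives $\epsilon\gtrsim\min\{DL,s\sqrt{\ln(Kn)}\}$, which matches the second term of (1).

**A lower bound coupling the two batches.**

> **Main Theorem 4.5.** Let $\sigma_\zeta\le DL$ and $\epsilon\le DL/4$. Every $\epsilon$-accurate anonymous method, of any depth, satisfies
> $$K\gtrsim\frac{s^2+\nu^2}{\epsilon^2}\Big(1+\frac{s^2}{\epsilon^2}\Big).$$
> In particular,
> $$KB_\zeta B_\nabla\gtrsim\frac{\sigma_\zeta^2\sigma_g^2D^2}{\epsilon^4}.$$

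**Remark.** The hard instance has two active clients with opposite affine losses. A noisy gradient is useful only to the extent that the server knows which of the two sent it, and that must be inferred again in every round.

**Upper bounds.**

> **Main Theorem 4.6.** Let $\epsilon\le DL$ and $1\le m\le n$. Algorithm 1 has an $\epsilon$-accurate anonymous implementation of depth one in each of the following cases.
>
> (a) If $B_\zeta,B_\nabla\ge2n$, it uses
> $$K=\tilde O_n\Big(\frac{D^2L^2}{\epsilon^2}+\frac{s^2+\nu^2}{\epsilon^2}\Big(1+\frac{s^2}{\epsilon^2}\Big)^{n-1}\Big).$$
>
> (b) If $mB_\zeta\ge n$ and Assumption 4.3 holds, it uses $K=\tilde O_n\big((M/\epsilon)^{2n}\big)$, where $M=DL+\sigma_\zeta+D\sigma_g+\sigma$.

To compare the bounds, we use one classical fact (Nemirovski, 1994; Bubeck et al., 2019). Suppose a randomized method makes a given finite number of exact first-order queries in $Q$ sequential stages. In sufficiently high dimension, it has error $\gtrsim DL/\sqrt Q$ with probability at least $1/2$ on some convex $L$-Lipschitz function on a ball of diameter $D$. Giving that function to all clients shows that a method of depth $E+1$ needs
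$$K\gtrsim\frac{D^2L^2}{(E+1)\epsilon^2}.\tag{3}$$

> **Corollary 4.7 (Optimal cost).** Fix $n\ge2$, $m\le n$ and positive $D,L,\sigma_\zeta,\sigma_g,\sigma$. As $\epsilon\to0$, the least cost of an $\epsilon$-accurate anonymous method is given by Table 1.

**Table 1.** The last two rows are under Assumption 4.3.

| Batch sizes | Depth | Optimal cost |
|---|---|---|
| $B_\zeta$ free, $B_\nabla\ge2n$ constant | any | $\tilde\Theta(\epsilon^{-4})$ |
| both free | bounded | $\tilde\Theta(\epsilon^{-4+2/n})$ |
| both constant, $mB_\zeta\ge n$ | any | $\tilde\Theta(\epsilon^{-2n})$ |
| both constant, $mB_\zeta<n$ | any | no such method exists |

*Proof.* For the first row, use Theorem 4.5, and Theorem 4.6(a) with $B_\zeta\asymp\epsilon^{-2}$.

For the second, Theorem 4.4(a) with $k=n$ gives $B_\zeta K^{1/n}=\Omega(\epsilon^{-2})$. With (3), this yields
$$KB_\zeta=\Omega(K^{1-1/n}\epsilon^{-2})=\Omega(\epsilon^{-4+2/n}).$$
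Conversely, $B_\zeta=B_\nabla\asymp\epsilon^{-2+2/n}$ in Theorem 4.6(a) gives $K=\tilde O(\epsilon^{-2})$.

The last two rows follow from Theorems 4.4(a,b) and 4.6(b), once the hard instances satisfy Assumption 4.3. An instance whose gaps are at most $\sigma/n$ satisfies it, because one of the $n$ gaps is always zero. The instances for parts (a) and (b) have gaps at most $\sigma_\zeta$. It therefore suffices to build them with $\min\{\sigma_\zeta,DL,\sigma/n\}$ in place of $\sigma_\zeta$. ∎

**Remark.** With labelled clients and $m=n$, Lemma A.4 and bisection cost $\tilde O_n(\epsilon^{-2})$ using batches of size one. All the excess in Table 1 is thus due to anonymity. The lower bound in the second row allows a sample to be reused at several points. Hence, for $n\ge3$, variance reduction cannot bring an anonymous method of bounded depth down to cost $\epsilon^{-3}$.

## 5 Conclusion

The $\epsilon^{-4}$ complexity of softmax-weighted switching is optimal among anonymous methods with a constant gradient batch. At bounded depth, larger gradient batches save a factor of $\epsilon^{-2/n}$ and no more, up to logarithms.

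The results have three limitations.

- Batch sizes are per-round caps, so a schedule that uses a large batch only rarely is charged as if it always used it.
- The hidden factors in Theorem 4.6 grow rapidly with $n$. The algorithm establishes the exponents and is not intended for practice.
- At bounded depth, our bounds on $K$ match when $n=2$, when $\nu=O(s)$, and when $s=O(\epsilon)$. They leave a gap when $n\ge3$ and $\nu\gg s\gg\epsilon$. This gap does not affect Table 1.

# Appendices

Appendix A collects lemmas. Appendices B, C and D prove Theorems 4.4, 4.5 and 4.6. Appendix E covers related work.

## A Lemmas Used in Proofs

**Lemma A.1 (Matching moments).** For $k\ge2$ and $0\le j<k$, let $u_j=\cos(2\pi j/k)$ and $u'_j=\cos((2j+1)\pi/k)$. Both vectors sum to zero. Every symmetric polynomial of degree less than $k$ takes the same value at $u$ and $u'$. Moreover, $\max u-\max u'\ge4/k^2$.

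*Proof.* For $r<k$, the function $\cos^r$ is a trigonometric polynomial of degree less than $k$. Its average over any $k$ equally spaced angles therefore equals its constant term. So the power sums of degree less than $k$ agree, and the first is zero. These power sums generate all symmetric polynomials of degree less than $k$. Finally, $1-\cos(\pi/k)=2\sin^2(\pi/(2k))\ge4/k^2$, by concavity of the sine on $[0,\pi/4]$. ∎

**Lemma A.2 (Permuted Gaussians).** Let $0<a\le1/4$, and let $\Pi$ be a uniform $k\times k$ permutation matrix. Let $P$ and $P'$ be the laws of $a\Pi u+N(0,I)$ and $a\Pi u'+N(0,I)$. Then $\mathrm{KL}(P\|P')\le4(3a^2)^k$.

*Proof.* Identify laws with densities, and let $\varphi$ be the standard Gaussian density. Since $\mathbb E\Pi u'=0$, Jensen's inequality gives
$$\frac{P'(y)}{\varphi(y)}=\mathbb E\,e^{\langle y,a\Pi u'\rangle-a^2\|u'\|^2/2}\ge e^{-ka^2/2}.$$
Expanding the identity $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{\langle x,x'\rangle}$ in a power series gives
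$$\int\frac{(P-P')^2}{\varphi}=\sum_{r\ge0}\frac{a^{2r}}{r!}\big\|\mathbb E(\Pi u)^{\otimes r}-\mathbb E(\Pi u')^{\otimes r}\big\|^2.$$
Each entry of $\mathbb E(\Pi u)^{\otimes r}$ is a symmetric polynomial of degree $r$ in $u$. By Lemma A.1, the terms with $r<k$ vanish. Every other term is at most $4(ka^2)^r/r!$. Using $\sum_{r\ge k}z^r/r!\le e^zz^k/k!$ and $k^k/k!\le e^k$, we obtain
$$\mathrm{KL}(P\|P')\le\int\frac{(P-P')^2}{P'}\le4\big(e^{1+3a^2/2}a^2\big)^k\le4(3a^2)^k.\qquad∎$$

**Lemma A.3 (Gaussian splitting).** Let $x$ be unknown. Consider adaptively chosen observations $M_jx+N(0,I)$ with independent noises, where always $\sum_jM_j^\top M_j\preceq\rho^2I$. They can be simulated exactly from one sample of $N(\rho x,I)$.

*Proof.* Let $A$ be the unused part of $\rho^2I$. We maintain a vector $U$ whose conditional law, given the past answers, is $N(Ax,A)$. Initially $U$ is $\rho$ times the sample.

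Given the next matrix $M$, put $A'=A-M^\top M\succeq0$. Consider independent $O\sim N(Mx,I)$ and $U'\sim N(A'x,A')$. Their joint density relative to the case $x=0$ is
$$\exp\big(\langle x,M^\top O+U'\rangle-x^\top Ax/2\big).$$
Thus $M^\top O+U'$ is sufficient for $x$, and its law is $N(Ax,A)$. Draw $(O,U')$ from its conditional law given $M^\top O+U'=U$, which does not involve $x$. Answer $O$ and keep $U'$. ∎

**Lemma A.4 (Labelled functions).** Let $D=1$, and let $\phi_1,\dots,\phi_N$ be convex and $L$-Lipschitz. Suppose each has unbiased estimators, of variance at most $V^2$, for its values and for subgradients of norm at most $L$. Then an $\epsilon_0$-minimizer of $\max_j\phi_j$ can be found with probability $1-\delta$ from
$$\mathrm{poly}(N/\delta)\big(1+(L^2+V^2)/\epsilon_0^2\big)$$
estimates.

*Proof.* By averaging and Chebyshev's inequality, estimate all the functions at one point to within $\epsilon_0$, with failure probability $\delta/2$. Let $c$ be the largest estimate. A function with estimate below $c-2L-2\epsilon_0$ is nowhere the maximum, so discard it. The others satisfy $|\phi_j-c|\le3L+3\epsilon_0$ on $\Theta$.

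Run projected stochastic gradient descent-ascent on $\sum_jp_j(\phi_j(w)-c)$, with $p$ in the simplex. For a convex-concave function on a domain of diameter $O(1)$, with unbiased subgradients of second moment at most $S^2$, the average of $Q$ iterates has expected duality gap $O(S/\sqrt Q)$ (Nemirovski et al., 2009, Section 3.1). Here $S^2=O(N(L^2+V^2+\epsilon_0^2))$. Markov's inequality completes the proof. ∎

## B Proof for the Value-Batch Lower Bounds

**Step 1: Reduction to testing.** For $b\in[-DL/2,DL/2]^n$, take
$$\Theta=[-D/2,D/2],\qquad f_i(w)=-Lw,\qquad g_i(w)=Lw+b_i.$$
Only the values of $g_i$ are noisy, and the noise is an offset independent of $w$. A sample therefore gives one noisy copy of $b_i$, wherever and however often it is evaluated.

Here $F^*=\max b$, and $w$ is an $\epsilon$-solution exactly when $|Lw+\max b|\le\epsilon$. If $\max b-\max b'>2\epsilon$, the two instances have no common solution. The transcripts of an $\epsilon$-accurate method are then at total variation distance at least $1/2$. By Pinsker's inequality,
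$$\text{a transcript divergence of at most }\tfrac14\quad\text{implies}\quad\epsilon\ge\tfrac12(\max b-\max b').\tag{4}$$

In each construction, only some clients, called *active*, depend on the hypothesis. A round can be simulated from the full batches of the active clients, listed in uniformly random order. To do so, attach these batches to placeholders, and seat the placeholders and the known clients uniformly at random. It thus suffices to bound the divergence of one such list by $1/(4K)$.

**Step 2: Part (a).** Use noise $N(0,\sigma_\zeta^2/4)$, whose exponential moment in Assumption 4.2 is $\sqrt2$. The mean of a batch is sufficient and has standard deviation $s/2$. Set $a=K^{-1/(2k)}/4$ and
$$b=\tfrac{sa}2(u,-1,\dots,-1),\qquad b'=\tfrac{sa}2(u',-1,\dots,-1).$$
By Lemma A.2, one list has divergence at most $4(3/16)^k/K\le1/(4K)$. By (4) and Lemma A.1, $\epsilon\ge sa/k^2$.

**Step 3: Part (b).** Set $k=mB_\zeta+1\le n$ and $a=2\sigma_\zeta/5$. Take $b=a(u,-1,\dots,-1)$ and $b'=a(u',-1,\dots,-1)$. A value call returns $Lw+\xi$, where $\xi\in\{-a,a\}$ has mean $b_i$. The error is at most $2a$ and $e^{16/25}<2$, so Assumption 4.2 holds.

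Reveal all $mB_\zeta$ signs of a round. The probability of a sign pattern is an average, over seatings, of products of $mB_\zeta$ factors $(1\pm b_i/a)/2$. This is a symmetric polynomial in $b_1,\dots,b_k$ of degree less than $k$. By Lemma A.1, the two laws coincide. Now (4) gives $\epsilon\ge2a/k^2$.

**Step 4: Part (c).** Use the noise of Step 2, with all $n$ clients active. Take $b'=0$ and $b=(sa/2,0,\dots,0)$, where
$$a=\min\Big\{DL/s,\ \sqrt{\ln(1+n/(4K))}\Big\}.$$
The normalized list is $N(0,I_n)$ under $b'$. Under $b$, one uniformly random coordinate is shifted by $a$. By the Gaussian identity in Lemma A.2, the chi-square divergence is $(e^{a^2}-1)/n\le1/(4K)$. This bounds the KL divergence, so (4) gives $\epsilon\ge sa/4$. ∎

## C Proof for the Product Lower Bound

Suppose first that $\nu<4s$. Theorem 4.4(a) with $k=2$ gives $K\ge(s/(16\epsilon))^4$, and hence also $K\ge\sqrt K\ge(s/(16\epsilon))^2$. These imply the claim. From now on, let $\nu\ge4s$.

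**Step 1: The instance.** Rescale so that $D=2$. Let $\Theta$ be the unit ball in dimension $d=\lceil\nu^2/s^2\rceil$, so that
$$16\le d\le\tfrac{17}{16}\,\nu^2/s^2.$$
Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$, and put
$$f_1(w)=2\epsilon(1-\langle v,w\rangle),\qquad f_2=-f_1.$$
All other functions are zero and noiseless. The Lipschitz constant is $2\epsilon\le L$. We have $F=f_1$ and $F^*=0$, so success means $\langle v,\hat w\rangle\ge1/2$.

Give $f_1$ and $f_2$ value noise $N(0,\sigma_\zeta^2/4)$ and gradient noise $N(0,\sigma_g^2I/(4d))$. The latter is admissible because $(1-1/(2d))^{-d/2}\le\sqrt2$.

**Step 2: One round.** An active slot has function $\pm\langle(1,w),x\rangle$, where $x=2\epsilon(1,-v)$. Every call to it is a linear Gaussian observation of $\pm x$. In the notation of Lemma A.3, a value call has $M^\top M\preceq(8/\sigma_\zeta^2)I$, and a gradient call has $M^\top M\preceq(4d/\sigma_g^2)I$. The total for a slot is at most
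$$\Big(\frac8{s^2}+\frac{16d}{\nu^2}\Big)I\preceq\frac{25}{s^2}I.$$
Apply Lemma A.3 to each active client, and seat placeholders as in Appendix B. The entire round, with arbitrary adaptivity, can then be simulated from
$$Y=\varsigma y+N(0,I),\qquad y=\tfrac5s(x,-x),\qquad\|y\|^2=\frac{400\epsilon^2}{s^2}.$$
Here $\varsigma$ is a fresh uniform sign encoding the order of the two clients. The likelihood ratio of $Y$ against $N(0,I)$ has second moment $\cosh\|y\|^2$ under $N(0,I)$. Therefore
$$\mathrm{KL}\big(Y\,\|\,N(0,I)\big)\le\ln\cosh\|y\|^2\le\min\{\|y\|^2,\|y\|^4\}.$$

**Step 3: Change of measure.** If the simulation is fed pure noise, then $\hat w$ is independent of $v$. Hoeffding's inequality bounds the probability of $\langle v,\hat w\rangle\ge1/2$ by $e^{-d/8}$. With the true observations, this probability is at least $3/4$. Data processing gives
$$K\min\{\|y\|^2,\|y\|^4\}\ge\frac34\cdot\frac d8-\ln2\ge\frac d{20}.$$
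Since $d\ge\nu^2/s^2$, we obtain $K\gtrsim(\nu^2/\epsilon^2)\max\{1,s^2/\epsilon^2\}$. This proves the theorem, because $\nu\ge4s$. ∎

**Remark.** If $B_\nabla\le B_\zeta$, the two oracles can be realized as the value and gradient of one random affine function. Add $\langle\xi,w\rangle$ to each value, with $\xi$ distributed as the gradient noise. The value variance is then at most $5\sigma_\zeta^2/16$, which is admissible. The lower bound persists, since a method could have added this noise itself.

## D Proof for the Upper Bounds

Recall that $D=1$. Fix a horizon $K$, to be chosen in Step 7, and a large absolute constant $A$.

**Step 1: Readings and classes.** In case (a), divide each of the two batches into $2n$ sub-batches, of sizes $\lfloor B_\zeta/(2n)\rfloor$ and $\lfloor B_\nabla/(2n)\rfloor$. Put
$$\theta=\epsilon_0+As\sqrt{n\ln(2nK)},\qquad\theta'=\epsilon_0+A\nu\sqrt{n\ln(2nK)}.$$
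In case (b), a reading is a single call, and $\theta=\theta'=AM\sqrt{\ln(2nK)}$. In both cases, $T=\lceil n\ln(20nK)\rceil$, and a reading has variance at most $\theta_\psi^2$.

Let $\mathcal E$ be the event that every reading has error at most $\theta_\psi$, and that every client occupies slot 1 in every window of $T$ rounds.

The mean of $b$ independent centred Euclidean vectors with $\mathbb Ee^{\|X\|^2/\tau^2}\le2$ has norm $O(\tau\sqrt{\ln(2/\delta)/b})$ with probability $1-\delta$ (Juditsky and Nemirovski, 2008). There are at most $4n^2K$ readings, so the first requirement fails with probability at most $1/20$ when $A$ is large. The second fails with probability at most $nKe^{-T/n}\le1/20$. Thus $\mathbb P(\mathcal E)\ge9/10$.

On $\mathcal E$, we show by induction on the splits that the tree always classifies a client according to its true query values. Suppose a survey splits $C$. The projected readings span more than $7n\theta_\psi$, and they lie in at most $n$ intervals of length $2\theta_\psi$. Their widest gap therefore exceeds $5\theta_\psi$. Every member of $C$ contributed a reading, so its true projection is more than $1.5\theta_\psi$ from the new threshold. All its later readings fall on the same side. Both new classes are nonempty, so there are at most $n-1$ restarts.

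On $\mathcal E$, a survey that does not split returns a *valid* centre, meaning that
$$\|\psi_i-c\|\le8n\theta_\psi\qquad\text{for all }i\in C.$$
In case (b), true values differ by at most $\sigma$ and subgradients by at most $2L$. Readings then differ by at most $3\theta$, so no split occurs on $\mathcal E$.

To avoid conditioning on $\mathcal E$, Steps 2–6 analyze an *ideal run* with a fixed partition. It is told the true class of slot 1 and never restarts. Whenever a survey fails to give a valid centre, the quantities that depend on it are supplied exactly. Inside Cut, this means $t=\max_{i\in C}h_i(a)+\epsilon_0$, $Z=\chi'(t)$, and exact later evaluations of that mixture.

**Step 2: Estimating symmetric polynomials.** Let $\phi_1,\dots,\phi_j$, with $j\le n$, be queries shifted by known constants and possibly negated. Repetitions are allowed, and at most one of them is a gradient. Suppose $\|\phi_{l,i}\|=O_n(\theta_{\phi_l})$ for all $i\in C$.

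*Claim.* Each of the sums
$$p(\phi_1,\dots,\phi_j)=\sum_{i\in C}\prod_l\phi_{l,i},\qquad[\phi_1,\dots,\phi_j]=\sum_{\substack{i_1,\dots,i_j\in C\\\text{distinct}}}\ \prod_l\phi_{l,i_l}$$
has an unbiased estimator that uses $O_n(1)$ rounds and has second moment $O_n(\prod_l\theta_{\phi_l}^2)$.

Möbius inversion over the set partitions $\pi$ of $\{1,\dots,j\}$ gives
$$[\phi_1,\dots,\phi_j]=\sum_\pi\prod_{S\in\pi}(-1)^{|S|-1}(|S|-1)!\;p\big((\phi_l)_{l\in S}\big).\tag{5}$$
A product is estimated by multiplying estimators from separate rounds. It is therefore enough to treat $p$.

In case (a), take one independent reading of each $\phi_l$ at slot 1. Together with the tests, this uses at most $2n-1$ sub-batches of each kind. Multiply the readings, and multiply the result by $n\cdot\mathbf 1\{\text{slot 1 is in }C\}$. This estimator is unbiased and has the required second moment.

In case (b), $C$ contains all clients, and we use induction on $j$. Since $j\le n\le mB_\zeta$, the queries can be divided into $q\le m$ nonempty groups of size at most $B_\zeta$. Read group $r$ at slot $r$, and let $\Phi_r$ be the product of the queries in that group. The product of all the readings, multiplied by $n!/(n-q)!$, is unbiased for $[\Phi_1,\dots,\Phi_q]$. By (5), this sum equals
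$$(-1)^{q-1}(q-1)!\;p(\phi_1,\dots,\phi_j)$$
plus a linear combination of products of power sums. Each of those power sums has fewer than $j$ arguments, and each product uses every $\phi_l$ once. Estimate these products by induction, subtract them, and divide by $(-1)^{q-1}(q-1)!$. This proves the claim.

In both cases, all calls of a round are fixed before it starts, so the depth is one.

**Step 3: Correctness of Cut.** Write $h_C=\max_{i\in C}h_i$. The coefficient of $(u-c)^{k-j}$ in $\chi$ is $[\phi,\dots,\phi]/j!$, with $j$ copies of $\phi=c-h(a)$. Average $N$ estimates from Step 2 for each coefficient. Since $|u-c|=O_n(\theta)$ on $I$,
$$\mathbb E\sup_I|\hat\chi-\chi|=O_n(\theta^k/\sqrt N),\qquad\mathbb E\sup_I|\hat\chi'-\chi'|=O_n(\theta^{k-1}/\sqrt N).$$
By Markov's inequality, some $N=O_n(\delta^{-2}(\theta/\epsilon_0)^{2n})$ ensures that, with probability $1-\delta$,
$$\sup_I|\hat\chi-\chi|\le\epsilon_0^k/4,\qquad\sup_I|\hat\chi'-\chi'|\le\epsilon_0^{k-1}/2.\tag{6}$$

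Assume (6). We have $\chi(h_C(a))=0$, while $\chi(u)\ge\epsilon_0^k$ for $u\ge h_C(a)+\epsilon_0$. Hence
$$h_C(a)+\epsilon_0\le t\le h_C(a)+2\epsilon_0,\tag{7}$$
and in particular $t\in I$.

Put $z_i=t-h_i(a)\ge\epsilon_0$. Then $\lambda_iz_i=\chi(t)$, $\sum_i\lambda_i=\chi'(t)$ and $\lambda_i\ge\epsilon_0^{k-1}$. By (6), $|Z-\chi'(t)|\le\frac12\min_i\lambda_i$. Since $\min_iz_i\le2\epsilon_0$, it follows that
$$Z\ge\tfrac12\max_i\lambda_i\ge\max\Big\{\frac{\chi(t)}{4\epsilon_0},\ \frac{\epsilon_0^{k-1}}2\Big\}.$$
Formula (2) reads $\mu_i=\big(\lambda_i+(Z-\chi'(t))/k\big)/Z$. Thus $\sum_i\mu_i=1$ and $0\le\mu_i\le3\lambda_i/(2Z)$, which gives
$$\mu_iz_i\le6\epsilon_0\qquad\text{for all }i\in C.\tag{8}$$
Despite the estimation errors, $\mu$ is exactly a probability vector. The mixture is therefore convex, $L$-Lipschitz, and at most $h_C$ everywhere.

**Step 4: Evaluating a mixture.** To evaluate at $w$, survey $\psi=h(w)$ or $\psi=\nabla h(w)$. Let $c'$ be the centre, and put $\phi=\psi-c'$. Then
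$$\sum_i\mu_i\psi_i=c'+\frac{p(\phi)}k+\frac1{Z\,(k-1)!}\Big([z,\dots,z,\phi]-\frac1k[z,\dots,z]\;p(\phi)\Big),$$
where each bracket contains $k-1$ copies of $z$, and an empty bracket equals 1. We have $|z_i|=O_n(\theta)$ and $Z\ge\epsilon_0^{k-1}/2$. Step 2 therefore gives an unbiased estimator that uses $T+O_n(1)$ rounds and has variance at most
$$V^2=O_n\big((\theta^2+\theta'^2)(\theta/\epsilon_0)^{2n-2}\big).\tag{9}$$
So Lemma A.4 applies to the stored mixtures.

**Step 5: Correctness of Solve.** Suppose all calls to Cut and to Lemma A.4 succeed. For each family $h$, and each client $i$ with class $C$, define
$$\gamma_{h,i}(w)=h_C(w)-h_i(w)+\epsilon_0.$$
Call the list of the $2n$ integers $\lfloor\log_2(\gamma_{h,i}(w)/\epsilon_0)\rfloor$ the *signature* of $w$. Each $\gamma_{h,i}$ is $2L$-Lipschitz and at least $\epsilon_0$. The ratio of its extreme values is thus at most $1+2L/\epsilon_0$, so there are at most $J$ signatures.

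Consequently, two points $a_j$ and $a_{j'}$ with $j<j'\le J+1$ share a signature. Then $\gamma_{h,i}(a_{j'})\le2\gamma_{h,i}(a_j)$ for all $h$ and $i$. Consider any mixture created at $a_j$. By (7), $\gamma_{h,i}(a_j)\le z_i$, so (8) gives
$$h_C(a_{j'})-\sum_i\mu_ih_i(a_{j'})\le\sum_i\mu_i\gamma_{h,i}(a_{j'})\le12n\epsilon_0.$$
Every stored mixture is at most $H_\ell$. By the choice of $a_{j'}$, this mixture has value at most $\min H_\ell+\epsilon_0$ there. Maximizing over $(C,h)$ gives $H_\ell(a_{j'})\le\min H_\ell+13n\epsilon_0$. By (7), the returned pair satisfies
$$H_\ell(a)\le\hat H\le\min H_\ell+15n\epsilon_0=\min H_\ell+\epsilon/2.\tag{10}$$

**Step 6: Bisection.** By (7) and Lipschitz continuity, $|\hat F-F^*|\le L+2\epsilon_0\le2L$. So initially $\ell_-\le F^*\le\ell_+$.

If $\ell\ge F^*$, then $\min H_\ell\le0$, and (10) gives $\hat H\le\epsilon/2$. Every rejected level is therefore below $F^*$. The algorithm thus maintains $\ell_-\le F^*$ and $H_{\ell_+}(\hat w)\le\epsilon/2$. At termination,
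$$F(\hat w)\le\ell_++\epsilon/2\le F^*+\epsilon,\qquad G(\hat w)\le\epsilon/2.$$

**Step 7: Final bounds.** An ideal run calls Cut and Lemma A.4 at most $N_0=O_n(J\ln(2+L/\epsilon))$ times. Take $\delta=1/(10nN_0)$, so that it fails with probability at most $1/(10n)$.

At each of the first $n$ starts of the real algorithm, begin an ideal run with the current partition and the same future randomness. With probability at least $9/10$, all these ideal runs succeed. On $\mathcal E$, Step 1 shows that the real algorithm agrees with the current ideal run until it restarts, and that it starts at most $n$ times. Its output is then the output of an ideal run. The success probability is at least $4/5$.

At most $2n(J+1)$ mixtures are stored at any time. By Step 3 and Lemma A.4, the total number of rounds is at most
$$\mathrm{poly}(N_0)\cdot T\cdot O_n\Big((\theta/\epsilon_0)^{2n}+\frac{L^2+V^2}{\epsilon_0^2}\Big).$$
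Substitute (9) and the values of $\theta$ and $\theta'$. Using $\epsilon\le L$, the result is at most the expression claimed in the theorem, multiplied by $O_n(1)$ and by powers of $\ln(2+L/\epsilon)$ and $\ln(2nK)$ that depend only on $n$. Hence the number of rounds is at most $K$ for some $K$ of the stated order. ∎

## E Related Work

**Switching Methods.** Lan and Zhou (2020) obtain $\tilde O(\epsilon^{-4})$ for an expectation constraint by estimating it afresh at every step. Luo et al. (2026a) extend this approach to $(\dagger)$. The improvements of Luo et al. (2026b) and Upadhyay et al. (2026) track one scalar constraint over time. Our lower bounds limit what such tracking can achieve for a maximum over unlabelled clients.

**Labelled Minimax Optimization.** Stochastic saddle-point methods have complexity of order $\epsilon^{-2}$ (Nemirovski et al., 2009). Soma et al. (2022) prove an $\Omega(n/\epsilon^2)$ bound on the total number of samples for $n$ labelled groups. Abronin et al. (2026) prove an $\Omega(\epsilon^{-2}\log n)$ bound on calls that return $n$ labelled constraint values. Our contribution is to determine the larger exponents that arise when the labels are absent.

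**Estimation from Unlabelled Data.** The moment expansion in Lemma A.2 comes from the study of multi-reference alignment and orbit recovery (Bandeira et al., 2020, 2023). The role of degree $n$ in recovering an unordered $n$-tuple is known there, and Theorem 4.4(a) applies that technique to the maximum. The fact that $B$ coin flips reveal only $B$ moments underlies work on binomial mixtures (Teicher, 1963; Tian et al., 2017). Appendix C reduces adaptive optimization to the symmetric two-component Gaussian mixture, whose fourth-root estimation rate is known (Wu and Zhou, 2021). Lemma A.3 and the second-moment calculation for Theorem 4.4(c) are standard statistical devices.

**Potential and Level Methods.** The weights $\lambda_i\propto1/(t-h_i)$ are those of the logarithmic potential of Grigoriadis and Khachiyan (1996). We use the fact that clearing their denominators makes them multilinear, and hence estimable without labels. The reduction of a constrained problem to the functions $H_\ell$ is classical (Lemaréchal et al., 1995).
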